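# The Poisson EM Algorithm for Dynamic SPECT with General Detectors: Sharp Conditions for Convergence

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study the Poisson EM algorithm on a closed convex parameter set when the photon counts are observed through a general random mechanism. We assume that the detector response is bounded and that the E step satisfies a positivity condition. If the likelihood is quasiconcave, every bounded EM sequence has finite length, and a limit with a zero entry is a global maximizer. The algorithm converges to a maximizer on every compact convex subset, from every positive start, if and only if the likelihood is pseudoconcave at positive points.

For a likelihood that is log-concave on the nonnegative orthant, as with Gaussian read-out noise, we obtain an explicit error bound of order $1/\alpha$ after $\alpha$ steps. For any other likelihood, three independent copies of the experiment admit a compact convex parameter set on which an EM sequence fails to converge.

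## I. INTRODUCTION

Dynamic single photon emission computed tomography (SPECT) recovers a time-dependent tracer distribution from the photons collected by a rotating camera. There are far more unknowns than measurements, so the activities are confined to a set $\Omega$ describing the admissible dynamics. Bauschke, Noll, Celler, and Borwein [3] take for $\Omega$ the cone of nonnegative decreasing time profiles. Their principal result [3, Th. 1], whose proof is sketched there, says that the Poisson EM iterates converge to a maximum-likelihood solution.

That theorem presumes that every bin reports its count exactly. Actual detectors add noise, saturate, or fail. The EM algorithm remains available, but the likelihood changes and may cease to be log-concave. This paper determines for which detectors the theorem survives on general convex sets.

For exact counts, the unconstrained case is treated in [17], and general convex $\Omega$ falls under the theory of Csiszár and Tusnády [9]. For general models, Wu [18] proves stationarity of cluster points, and Kunstner *et al.* [12] give rates for approximate stationarity. Convergence of the whole sequence has been obtained from isolation of the stationary points (cf. [7]) or from Kurdyka–Łojasiewicz inequalities. For the latter see Noll [14], [15], Clerc *et al.* [8], and, for Bregman proximal methods, [6]. These inequalities are usually secured by definability, which a general convex set lacks. For the EM iteration with Gaussian read-out noise [16], Benvenuto *et al.* [4] show that the limit is optimal if it exists.

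Our results hold under the standing assumptions of Section II. Theorem 1 gives finite length of bounded EM sequences for quasiconcave likelihoods. It needs no concavity, definability, uniqueness, or positivity of the limit. Theorem 2 gives the necessary and sufficient condition for convergence to a maximizer on all compact convex subsets of $\Omega$. Theorem 3 gives a rate for log-concave likelihoods. Theorem 4 shows that, once independent copies of the experiment are allowed, log-concavity is necessary even for mere convergence on all compact convex sets.

Euclidean steepest descent for quasiconvex functions is well understood [10], [11], [13]. The difficulty with EM is that its metric changes at every step and is singular where an activity vanishes. We deal with this by adapting a combinatorial method of Zolotov [19] to the Kullback–Leibler distance, and by a separate growth argument at the boundary.

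## II. PROBABILISTIC MODEL

Let $i=1,\dots,n$ enumerate the pairs (voxel, stop), and let $j$ enumerate the pairs (bin, stop). The complete data are independent Poisson variables $Z_{ij}$ with means $c_{ij}x_i$. As in [3], the sums $\sum_jc_{ij}$ are positive. We rescale the $x_i$ so that these sums equal $1$.

Given $Z=z$, the reading $y$ has a probability or density $f(y\mid z)$ that does not depend on $x$. For the recorded $y$ we assume that $f(y\mid\cdot)$ is bounded. The likelihood, assumed not identically zero, is

$$L(x)=e^{-\sum_ix_i}\,p(x),\qquad p(x)=\sum_zf(y\mid z)\prod_{i,j}\frac{(c_{ij}x_i)^{z_{ij}}}{z_{ij}!}.$$

Thus $p$ is an entire function with nonnegative coefficients. A vector is called *positive* if all its entries are positive. We have $L>0$ at such vectors. Put $\phi=-\log L$ and, where $L>0$,

$$g=\nabla p/p=\mathbf 1-\nabla\phi .$$

The maximum-likelihood problem is

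$$(\mathrm{ML})\qquad\text{minimize }\phi(x)\quad\text{subject to }x\in\Omega .$$

Throughout, $\Omega\subset\mathbb R^n_+$ is closed and convex and contains a positive vector. We also assume

$$(\mathrm H)\qquad g(x)\text{ is positive whenever }x\in\Omega\text{ and }L(x)>0 .$$

For exact counts, (H) says that every $i$ is seen by a bin with a nonzero count. This is the positivity assumed in [3, Eq. (7)].

The Kullback–Leibler distance is $d(a,b)=a\log(a/b)-a+b$ for scalars, and is summed over the entries for vectors. For $a>0$ it equals $a\chi(b/a)$, where $\chi(t)=t-1-\log t$. For $a\ge0$ and $b,c>0$,

$$(\sqrt a-\sqrt b)^2\le d(a,b)\le(a-b)^2/b,\tag{1}$$

$$(1-c/b)(a-b)\le d(a,c)-d(a,b),\tag{2}$$

$$(1-c/b)(a-b)\le d(a,b)+2d(b,c).\tag{3}$$

The first two follow from $\log t\le t-1$. For (3), put $t=1-c/b<1$. Maximizing over $a$ gives $t(a-b)-d(a,b)\le b(e^t-1-t)$. Comparing derivatives on either side of $0$ gives $e^t-1-t\le2\chi(1-t)$, and (3) follows.

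## III. THE EM ALGORITHM

An *EM sequence* starts at a positive $x^0\in\Omega$ and is generated as follows.

1) *E step:* Calculate $z^\alpha=E(Z\mid y,x^\alpha)$ and $\sigma_i^\alpha=\sum_jz^\alpha_{ij}$.
2) *M step:* Let $x^{\alpha+1}$ minimize $\sum_i(x_i-\sigma_i^\alpha\log x_i)$ over $\Omega$.

Termwise differentiation of $p$ shows that $\sigma^\alpha=\sigma(x^\alpha)$, where $\sigma_i(x)=x_ig_i(x)$. By (H), the M step has a unique solution, which is positive. For positive $x$ define

$$\Lambda(x)=\operatorname{diag}\big(g_i(x)/x_i\big)-\nabla^2\phi(x).$$

The Jacobian of $\sigma$ is $\operatorname{diag}(x)\Lambda(x)$. Moreover $\Lambda(x)\succeq0$, because $\operatorname{diag}(x)\Lambda(x)\operatorname{diag}(x)$ is the conditional covariance matrix of the sums $\sum_jZ_{ij}$. If $p(x)>0$ and $v\ge0$ has the same support as $x$, Jensen's inequality gives

$$\log p(v)-\log p(x)\ge\sum_{i:\,x_i>0}\sigma_i(x)\log(v_i/x_i).\tag{4}$$

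Write $\Delta^\alpha=x^{\alpha+1}-x^\alpha$, $g^\alpha=g(x^\alpha)$, and $r_i^\alpha=\sigma_i^\alpha/x_i^{\alpha+1}$. The solution of the M step is characterized by

$$\sum_i(1-r_i^\alpha)(u_i-x_i^{\alpha+1})\ge0\qquad(u\in\Omega).\tag{5}$$

Equivalently,

$$\sum_i g_i^\alpha\frac{\Delta_i^\alpha}{x_i^{\alpha+1}}(u_i-x_i^{\alpha+1})\ge\langle\nabla\phi(x^\alpha),x^{\alpha+1}-u\rangle\qquad(u\in\Omega).\tag{6}$$

Combining (4) with (5) at $u=x^\alpha$, we obtain

$$\phi(x^\alpha)-\phi(x^{\alpha+1})\ge\sum_i\sigma_i^\alpha\,\chi(x_i^\alpha/x_i^{\alpha+1})\ge0.\tag{7}$$

## IV. QUASICONCAVE LIKELIHOODS

Up to and including Theorem 1, we suppose that the EM sequence is bounded and that $L$ is *quasiconcave* on $\Omega$, that is, the sets $\{x\in\Omega:L(x)\ge t\}$ are convex. For $x,u\in\Omega$ this implies

$$\phi(u)\le\phi(x)<\infty\quad\Longrightarrow\quad\langle\nabla\phi(x),u-x\rangle\le0.\tag{8}$$

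The closed convex hull $X$ of the iterates is compact, and $L\ge L(x^0)$ on $X$. Hence $\phi$ is smooth near $X$, and by (H) the functions $\log g_i$ are Lipschitz on $X$. The letters $C$ and $\kappa$ denote positive constants independent of the iteration indices.

A *window* $[a,b]$ is an interval of indices. Its *length* and *spread* are

$$\ell(a,b)=\sum_{a\le\alpha<b}\|\Delta^\alpha\|,\qquad\rho(a,b)=\max_{a\le\alpha\le\beta\le b}d(x^\beta,x^\alpha).$$

Its *diameter* is the Euclidean diameter of $\{x^a,\dots,x^b\}$.

**Lemma 1:** We have $\sum\|\Delta^\alpha\|^2<\infty$. The numbers $\varepsilon_\alpha=-\langle\nabla\phi(x^\alpha),\Delta^\alpha\rangle$ are nonnegative and summable.

*Proof:* Taking $u=x^0$ in (5) gives $\sum_ir_i^\alpha x_i^0\le\sum_i(x_i^0+\sigma_i^\alpha)$, so the $r_i^\alpha$ are bounded. Let $\kappa_0\in(0,1/2]$ be a lower bound for all $g_i$ on $X$.

If $r_i^\alpha\ge\kappa_0$, then $x_i^\alpha/x_i^{\alpha+1}=r_i^\alpha/g_i^\alpha$ lies in a fixed compact subset of $(0,\infty)$. The $i$th term in (7) is therefore at least $\kappa(\Delta_i^\alpha)^2$.

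If $r_i^\alpha<\kappa_0$, then $\Delta_i^\alpha>0$ and $1-r_i^\alpha\ge1/2$. Since $\sum_i(1-r_i^\alpha)\Delta_i^\alpha\le0$ by (5), the sum of these $\Delta_i^\alpha$ is at most $C$ times the sum of the remaining $|\Delta_i^\alpha|$.

Together these give $\|\Delta^\alpha\|^2\le C(\phi(x^\alpha)-\phi(x^{\alpha+1}))$, which is summable. Finally, (8) and Taylor's formula give

$$0\le\varepsilon_\alpha\le\phi(x^\alpha)-\phi(x^{\alpha+1})+C\|\Delta^\alpha\|^2.\qquad\square$$

Put $\eta_a=\sum_{\alpha\ge a}\varepsilon_\alpha$, so that $\eta_a\to0$.

**Lemma 2:** There is a constant $C_0$ such that, for $a\le b$ and every $u\in\Omega$ with $\phi(u)\le\phi(x^b)$,

$$d(u,x^b)\le C_0e^{C_0\ell(a,b)}\big(d(u,x^a)+\eta_a\big).\tag{9}$$

For fixed $T$, the diameters of windows $[a,b]$ of length at most $T$ tend to zero uniformly as $a\to\infty$.

*Proof:* Let $K_\alpha=\sum_ig_i^\alpha d(u_i,x_i^\alpha)$. For $a\le\alpha<b$, the right side of (6) is at least $-\varepsilon_\alpha$ by (8). Hence (2) gives $\sum_ig_i^\alpha d(u_i,x_i^{\alpha+1})\le K_\alpha+\varepsilon_\alpha$. Changing the weights yields

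$$K_{\alpha+1}\le e^{C\|\Delta^\alpha\|}(K_\alpha+\varepsilon_\alpha),$$

and iteration gives (9).

Now let $a_\nu\to\infty$ and $\ell(a_\nu,b_\nu)\le T$. Along any subsequence with $x^{a_\nu}\to\bar x$, we have $d(\bar x,x^{a_\nu})\to0$. Then (9) with $u=\bar x$, together with (1), gives $x^{b_\nu}\to\bar x$. Compactness of $X$ proves the second assertion. $\square$

The next lemma concerns arbitrary finite sequences. It is proved in the Appendix.

**Lemma 3:** For $c=1,\dots,n$, let $\delta_c$ be either $d$ on $(0,\infty)$ or the squared difference on $\mathbb R$. Given finitely many points $\xi^\alpha$ and positive weights $w_c^\alpha$, put

$$D(\beta,\alpha)=\Big(\sum_cw_c^\alpha\,\delta_c(\xi_c^\beta,\xi_c^\alpha)\Big)^{1/2}\quad(\alpha\le\beta),\qquad D^*=\max_{\alpha\le\beta}D(\beta,\alpha).$$

Suppose that numbers $\zeta_\alpha\ge0$ satisfy, for all $\alpha<\beta$ and all $c$,

$$D(\beta,\alpha+1)\le D(\beta,\alpha)+\zeta_\alpha,\qquad D^*\,\big|\log(w_c^{\alpha+1}/w_c^\alpha)\big|\le\zeta_\alpha.\tag{10}$$

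Then $\sum_\alpha D(\alpha+1,\alpha)\le B_n(D^*+\sum_\alpha\zeta_\alpha)$, where $B_n$ depends only on $n$.

We first apply it to windows of small spread.

**Proposition 1:** If $a_\nu\to\infty$ and $\rho(a_\nu,b_\nu)\to0$, then $\ell(a_\nu,b_\nu)\to0$.

*Proof:* By (1) and compactness, it suffices to treat a subsequence along which the points of the windows converge uniformly to some $\bar x\in X$. All indices below lie in $[a_\nu,b_\nu]$, and $o(1)$ is uniform in these indices as $\nu\to\infty$.

Let $I=\{i:\bar x_i>0\}$, and let $J$ be its complement. Define the $I\times I$ matrices

$$M=\operatorname{diag}\big(g_i(\bar x)/\bar x_i\big),\qquad H=\nabla^2\phi(\bar x)_{II},\qquad N=M-H.$$

Then $N\succeq0$, since it is the limit of $\Lambda(x^{a_\nu})_{II}$. Fix $\lambda\in(0,1/2]$ with $4\sqrt\lambda B_n\le1/2$, and put

$$P=\lambda M+(1-\lambda)N=M-(1-\lambda)H\succ0 .$$

For $\alpha\le\beta$ and $e=x^\beta-x^\alpha$, set

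$$D(\beta,\alpha)^2=\tfrac12\langle Pe_I,e_I\rangle+\sum_{i\in J}g_i^\alpha d(x_i^\beta,x_i^\alpha),\qquad h_\alpha=D(\alpha+1,\alpha).$$

After a linear change of the coordinates in $I$, this has the form required in Lemma 3. By (1),

$$D^*=o(1),\qquad\|e_I\|\le CD(\beta,\alpha),\qquad\|e_J\|\le o(1)D(\beta,\alpha).\tag{11}$$

Let now $\beta>\alpha$ and $e=x^\beta-x^{\alpha+1}$. Taylor's formula and (11) give

$$\begin{aligned}
\sum_{i\in I}g_i^\alpha\Delta_i^\alpha e_i/x_i^{\alpha+1}&=\langle M\Delta_I^\alpha,e_I\rangle+o(1)h_\alpha D(\beta,\alpha+1),\\
\langle\nabla\phi(x^{\alpha+1})-\nabla\phi(x^\alpha),e\rangle&=\langle H\Delta_I^\alpha,e_I\rangle+o(1)h_\alpha D(\beta,\alpha+1).
\end{aligned}\tag{12}$$

Take $u=x^\beta$ in (6). By (8) at $x^\alpha$, the right side is at least $-\varepsilon_\alpha$. By (8) at $x^{\alpha+1}$, it is also at least $\langle\nabla\phi(x^{\alpha+1})-\nabla\phi(x^\alpha),e\rangle$. Average these bounds with weights $\lambda$ and $1-\lambda$. Using (12), and (2) on $J$, we find

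$$\langle P\Delta_I^\alpha,e_I\rangle+\sum_{i\in J}g_i^\alpha\big[d(x_i^\beta,x_i^\alpha)-d(x_i^\beta,x_i^{\alpha+1})\big]\ge-\lambda\varepsilon_\alpha-o(1)h_\alpha D(\beta,\alpha+1).$$

The quadratic part of $D(\beta,\alpha)^2-D(\beta,\alpha+1)^2$ is at least $\langle P\Delta_I^\alpha,e_I\rangle$. Replacing $g^{\alpha+1}$ by $g^\alpha$ in $D(\beta,\alpha+1)^2$ changes it by at most $Ch_\alpha D(\beta,\alpha+1)^2$. As $D^*=o(1)$, it follows that

$$D(\beta,\alpha+1)^2\le D(\beta,\alpha)^2+\lambda\varepsilon_\alpha+o(1)h_\alpha D(\beta,\alpha+1).$$

Solving this quadratic inequality gives the first part of (10) with

$$\zeta_\alpha=\sqrt{\lambda\varepsilon_\alpha}+o(1)h_\alpha .$$

The second part holds after enlarging the $o(1)$, since $\log g_i$ is Lipschitz and $D^*=o(1)$.

It remains to estimate the $\varepsilon_\alpha$. Taking $u=x^{\alpha+2}$ in (6) and using (12), we get

$$\varepsilon_{\alpha+1}\le\langle N\Delta_I^\alpha,\Delta_I^{\alpha+1}\rangle+\sum_{i\in J}g_i^\alpha\frac{\Delta_i^\alpha\Delta_i^{\alpha+1}}{x_i^{\alpha+1}}+o(1)h_\alpha h_{\alpha+1}.$$

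By $0\preceq N\preceq2P$ and (3), the right side is at most $(2+o(1))(h_\alpha^2+h_{\alpha+1}^2)$. So $\sqrt{\varepsilon_{\alpha+1}}\le2(h_\alpha+h_{\alpha+1})$ for large $\nu$. Lemma 3 now yields

$$\sum h_\alpha\le B_n\Big(D^*+\sqrt{\varepsilon_{a_\nu}}+\big(4\sqrt\lambda+o(1)\big)\sum h_\alpha\Big).$$

By the choice of $\lambda$, $\sum h_\alpha\to0$. The assertion follows from (11). $\square$

Small diameter does not imply small spread, since an entry may rise from an extremely small value. We next show that such rises cannot keep the sequence moving forever.

**Proposition 2:** $\sum_\alpha\|\Delta^\alpha\|<\infty$.

*Proof:* Suppose not. For $T\ge1$ define

$$\Phi_t(T)=\inf\{\rho(a,b):a\ge t,\ \ell(a,b)\ge T\}.$$

By Proposition 1 and Lemma 1, there is $\rho_0>0$ such that, for all large $t$, we have $\Phi_t(1)\ge\rho_0$ and $\|\Delta^\alpha\|\le1$ for $\alpha\ge t$. We consider only such $t$. By Ramsey's theorem, choose $k$ so that every coloring of the pairs of a $k$-element set with $n$ colors contains a monochromatic triangle.

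Let $\omega>0$ bound the diameters of all windows of length at most $2kT$ that start at or after $t$. We claim that

$$R>\omega\quad\text{and}\quad nR+\eta_t\le C_0^{-1}e^{-2kC_0T}\Phi_t(T)\quad\Longrightarrow\quad\Phi_t(2kT)\ge Re^{R/\omega}.\tag{13}$$

Indeed, a window of length at least $2kT$ starting at or after $t$ begins with $k$ consecutive windows whose lengths lie in $[T,2T]$. In the $\nu$th of these, choose $\alpha_\nu\le\beta_\nu$ with $d(x^{\beta_\nu},x^{\alpha_\nu})\ge\Phi_t(T)$. For $\mu<\nu$, apply (9) to $[\beta_\mu,\alpha_\nu]$ with $u=x^{\beta_\nu}$. This gives $d(x^{\beta_\nu},x^{\beta_\mu})\ge nR$. Color $\{\mu,\nu\}$ by a coordinate that contributes at least $R$.

A monochromatic triangle provides three values $s_1,s_2,s_3$ of one coordinate, in chronological order, with

$$d(s_2,s_1)\ge R,\qquad d(s_3,s_2)\ge R .$$

They differ by at most $\omega<R$. Since $d(a,b)\le b-a$ for $a\le b$, we must have $s_1<s_2<s_3$. Then

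$$R\le d(s_3,s_2)+d(s_2,s_3)=(s_3-s_2)\log(s_3/s_2),$$

so $s_3/s_2\ge e^{R/\omega}$. As $\chi$ decreases on $(0,1)$,

$$d(s_3,s_1)=s_3\chi(s_1/s_3)\ge(s_3/s_2)\,d(s_2,s_1)\ge Re^{R/\omega}.$$

This proves (13).

First use (13) with $T=1$ and $R=\rho_0e^{-2kC_0}/(2nC_0)$. By Lemma 2 we may let $\omega\to0$ as $t\to\infty$. Hence $\Phi_t(2k)\to\infty$.

Next take $\omega=\operatorname{diam}X$. Choose $A$ so large that, for every $T\ge1$, the number $R=e^{AT^2/2}$ satisfies

$$R>\omega,\qquad R/\omega\ge A(2kT)^2,\qquad nR+\eta_0\le C_0^{-1}e^{AT^2-2kC_0T}.$$

Fix $t$ with $\Phi_t(2k)\ge e^{A(2k)^2}$. By (13) and induction,

$$\Phi_t(T)\ge e^{AT^2}\qquad\text{for }T=2k,(2k)^2,\dots$$

On the other hand, consider a window starting at $t$ with length in $[T,T+1]$. By (9),

$$\Phi_t(T)\le C_0e^{C_0(T+1)}\Big(\max_{u\in X}d(u,x^t)+\eta_t\Big).$$

The two bounds contradict each other for large $T$. $\square$

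We can now prove the convergence theorem.

**Theorem 1:** Assume (H), and let $L$ be quasiconcave on the closed convex set $\Omega$. Then every bounded EM sequence satisfies $\sum_\alpha\|x^{\alpha+1}-x^\alpha\|<\infty$, and both $x^\alpha$ and $z^\alpha$ converge. Either the limit $\bar x$ solves (ML), or it is positive and stationary:

$$\langle\nabla\phi(\bar x),u-\bar x\rangle\ge0\qquad(u\in\Omega).$$

In particular, a limit with a zero entry solves (ML).

*Proof:* Proposition 2 gives finite length, and hence a limit $\bar x$. The $z^\alpha$ converge because $E(Z\mid y,x)$ is continuous where $L>0$.

Suppose that $\bar x$ is not a solution, and choose $u\in\Omega$ with $\phi(u)<\phi(\bar x)$. Moving $u$ slightly toward $x^0$, we may assume that it is positive. By (9) and finite length, $d(u,x^\alpha)$ is bounded. This forces $\bar x$ to be positive. Thus $r^\alpha\to g(\bar x)$, and (5) gives stationarity. $\square$

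Boundedness is automatic if $\Omega$ is bounded or if $L$ vanishes at infinity. The theorem leads to an exact criterion for reaching the maximum.

**Theorem 2:** Under (H), the following are equivalent.

1) $L$ is pseudoconcave at the positive points of $\Omega$. That is, if $x,u\in\Omega$, $x$ is positive, and $\phi(u)<\phi(x)$, then $\langle\nabla\phi(x),u-x\rangle<0$.
2) For every closed convex $\Omega'\subset\Omega$, every bounded EM sequence for $\Omega'$ has finite length and converges to a maximizer of $L$ on $\Omega'$.
3) For every compact convex $\Omega'\subset\Omega$, every EM sequence for $\Omega'$ converges to a maximizer of $L$ on $\Omega'$.

*Proof:* Assume 1). If $L$ were not quasiconcave, there would be $u,v\in\Omega$ and a point $x$ strictly between them with $L(x)<\min\{L(u),L(v)\}$. Moving all three slightly toward a positive point of $\Omega$, we may take them positive. By 1), both $\langle\nabla\phi(x),u-x\rangle$ and $\langle\nabla\phi(x),v-x\rangle$ would be negative, which is impossible. So Theorem 1 applies to $\Omega'$. By 1), positive stationary points are maximizers. This gives 2), which contains 3).

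If 1) fails for $x,u$, let $\Omega'$ be the segment joining them and start at $x$. The objective of the M step is convex and has gradient $\nabla\phi(x)$ at $x$. It is therefore minimized over $\Omega'$ at $x$. The sequence stays at this nonoptimal point, so 3) fails. $\square$

*Remark:* The criterion covers nonconvex problems. Let $L_0$ be the likelihood for exact counts. Suppose that with probability $\pi\in(0,1)$ the whole scan is replaced by an unrelated reading, which equals $y$ with probability $b>0$. Then

$$L=(1-\pi)L_0+\pi b.\tag{14}$$

Condition (H) holds, and 1) is inherited from the log-concave function $L_0$. EM sequences are bounded, since $L_0(x^\alpha)\ge L_0(x^0)$. However, along any positive ray $L$ tends to $\pi b$ from above. So $L$ is not log-concave on the cone of [3].

## V. LOG-CONCAVE LIKELIHOODS

Log-concavity yields boundedness and an explicit rate. The two inequalities in (15) below play the roles of the three- and four-point properties of [9]. Our proof of the first uses the tangent-plane idea behind the entropic independence of Anari *et al.* [1].

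**Theorem 3:** Assume (H), and let $L$ be log-concave on $\mathbb R^n_+$. For every $u\in\Omega$ with $L(u)>0$, every EM sequence satisfies

$$\phi(x^\alpha)-\phi(u)\le\frac{d(\sigma(u),\sigma^0)}{\alpha}\qquad(\alpha\ge1).$$

If (ML) has a solution, then the sequence has finite length and converges to a solution.

*Proof:* Put $s=\sigma(u)$, which has the same support as $u$. Logarithmic terms with $s_i=0$ are omitted. For positive $x$ let

$$W(x)=\sum_i\big(x_i-u_i+s_i\log(u_i/x_i)\big).$$

We show that

$$d(s,\sigma^{\alpha+1})+\phi(x^{\alpha+1})-\phi(u)\le W(x^{\alpha+1})\le d(s,\sigma^\alpha).\tag{15}$$

Let $x=x^{\alpha+1}$ and $v_i=s_i/g_i(x)$. Concavity of $\log p$ gives

$$\log p(x)-\log p(v)\ge\langle g(x),x-v\rangle=\sum_i(\sigma_i(x)-s_i).$$

By (4), $\log p(v)-\log p(u)\ge\sum_is_i\log(v_i/u_i)$. Add these two inequalities, and add $\sum_is_i\log(u_i/x_i)$ to both sides. Since $v_i/x_i=s_i/\sigma_i(x)$, the result is the first part of (15).

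For the second part, (5) says that $\sum_i(\sigma_i^\alpha-x_i+u_i)\ge\sum_ir_i^\alpha u_i$. Hence

$$d(s,\sigma^\alpha)-W(x)\ge\sum_i\Big(s_i\log\frac{s_i}{r_i^\alpha u_i}-s_i+r_i^\alpha u_i\Big)\ge0 .$$

Summing (15) and using (7) gives the rate. If $u$ is a solution, (15) shows that $d(s,\sigma^\alpha)$ is nonincreasing, so $W(x^\alpha)$ is bounded above. As $W$ is coercive, the sequence is bounded, and Theorem 2 applies. $\square$

Let us translate the hypotheses into properties of the detector. Suppose that the bins are read independently. Let $q_j(l)$ be the probability or density of the reading $y_j$ when $l$ photons reach bin $j$, assumed bounded in $l$. Then

$$p(x)=\prod_jp_j\Big(\sum_ic_{ij}x_i\Big),\qquad p_j(t)=\sum_{l\ge0}q_j(l)\frac{t^l}{l!}.$$

**Proposition 3:** Suppose that each sequence $q_j$ is log-concave without internal zeros. Suppose also that for each $i$ there are $j$ and $l\ge1$ with $c_{ij}q_j(l)>0$. Then $L$ is log-concave and (H) holds on $\mathbb R^n_+$. If, in addition, $q_j(l)\to0$ as $l\to\infty$ for every $j$, then (ML) has a solution.

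*Proof:* Writing $q=q_j$, we have for $t>0$

$$t\big((p_j')^2-p_jp_j''\big)=\sum_{m>l}(m-l)\big[q(m)q(l+1)-q(l)q(m+1)\big]\frac{t^{m+l}}{m!\,l!}\ge0 .$$

So $p_j$, and hence $L$, is log-concave. If $q(l)>0$ for some $l\ge1$, then $p_j'>0$ on $(0,\infty)$. If also $p_j(0)>0$, the absence of internal zeros gives $p_j'(0)=q(1)>0$. This proves (H). Under the last assumption, each factor $e^{-t}p_j(t)$ is bounded and tends to zero. Thus $L$ vanishes at infinity and attains its maximum on $\Omega$. $\square$

*Remark:* Exact counts correspond to $q_j(l)=\mathbf 1_{\{l=y_j\}}$. This recovers [3, Th. 1], whose variables $v^\alpha$ are linear images of $x^\alpha$. Gaussian read-out noise of variance $\tau^2$ gives $q_j(l)\propto\exp(-(y_j-l)^2/(2\tau^2))$, and a known background only translates the argument of $p_j$, up to a constant factor. Hence the iteration of [4], [16] does converge, with or without closed convex constraints. For quantizing or saturating counters, $q_j$ is the indicator of an interval, which is also log-concave.

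## VI. DIVERGENCE

We now show that a convex $\Omega$ and a uniquely solvable M step do not suffice for convergence. Spirals have served a similar purpose for generalized EM steps [5] and for projections onto nonconvex sets [2]. In our construction the M step is exact, the set is convex, and the likelihood is prescribed.

**Proposition 4:** Suppose that $g$ is positive at positive vectors, and that $\nabla^2\phi$ has at least three negative eigenvalues at some positive $\bar x$. Then there is a compact convex set $\Omega$ of positive vectors with an EM sequence whose cluster points form a simple closed curve.

*Proof:* There is a small three-dimensional ball $U$ of positive vectors, centered at $\bar x$, on which $\phi$ is strongly concave:

$$\langle\nabla\phi(x),u-x\rangle\ge\phi(u)-\phi(x)+\kappa\|u-x\|^2\qquad(x,u\in U).\tag{16}$$

Moving $\bar x$ slightly within $U$, we may assume that it is not critical for $\phi|_U$. Then there is a smooth local parametrization $\Psi$ of $U$ with $\Psi(0)=\bar x$ and $\phi(\Psi(\xi))=\phi(\bar x)+\xi_3$. Fix a small $a>0$, and for $t\ge t_0$ let

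$$x(t)=\Psi\big(a(1+1/t)\cos t,\ a(1+1/t)\sin t,\ e^{-t}\big).$$

Here $t_0$ will be large, and the constants below do not depend on it. The derivatives $x',x''$ are bounded, and

$$\|x(s)-x(t)\|\ge\begin{cases}\kappa|s-t|,&|s-t|\le1,\\ \kappa t^{-2},&|s-t|\ge1.\end{cases}\tag{17}$$

The first bound comes from the angles and the second from the radii.

The function $m(t)=\langle\Lambda(x(t))x'(t),x'(t)\rangle$ is bounded and Lipschitz. It is bounded away from zero by strong concavity. Define

$$t_{\alpha+1}=t_\alpha+e^{-t_\alpha}/m(t_\alpha),\qquad x^\alpha=x(t_\alpha),$$

and let $\Omega$ be the closed convex hull of the $x^\alpha$. The $t_\alpha$ tend to infinity with increments tending to zero. So the cluster points form the image under $\Psi$ of a circle.

It remains to verify (5). Since (5) is affine in $u$, it suffices to take $u=x^\beta$ with $\beta\ne\alpha+1$. Put $t=t_{\alpha+1}$, $s=t_\beta$, $\delta=e^{-t}$, and $v=x(s)-x(t)$. Then

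$$t-t_\alpha=\delta/m(t)+O(\delta^2),\qquad|s-t|\ge\kappa\delta .$$

We have $\mathbf 1-r^\alpha=\nabla\phi(x(t))+w$, where $w_i=(\sigma_i(x^{\alpha+1})-\sigma_i(x^\alpha))/x_i^{\alpha+1}$. The formula for the Jacobian of $\sigma$ gives

$$w=\frac{\delta}{m(t)}\Lambda(x(t))x'(t)+O(\delta^2).$$

By (16), the left side of (5) is at least

$$e^{-s}-e^{-t}+\kappa\|v\|^2+\langle w,v\rangle.\tag{18}$$

If $|s-t|\le1$, then

$$\langle w,v\rangle=\delta(s-t)+O\big(\delta^2|s-t|+\delta|s-t|^2\big)=\delta(s-t)+O(\delta)|s-t|^2 .$$

Also $e^{-s}-e^{-t}\ge-\delta(s-t)$. By (17), the expression (18) is then at least $(\kappa-C\delta)|s-t|^2$.

If $|s-t|\ge1$, then (18) is at least $\kappa t^{-4}-Ce^{-t}$. Both lower bounds are positive when $t_0$ is large. $\square$

Consider $k$ independent copies of the experiment, each with its own activities and each returning the reading $y$. Their joint likelihood is $L_k(x^{(1)},\dots,x^{(k)})=\prod_lL(x^{(l)})$.

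**Theorem 4:** Let (H) hold on $\mathbb R^n_+$. The following are equivalent.

1) $L$ is log-concave on $\mathbb R^n_+$.
2) For every $k$ and every compact convex $\Omega\subset\mathbb R_+^{kn}$, every EM sequence for $L_k$ converges to a maximizer on $\Omega$.
3) For every compact convex $\Omega\subset\mathbb R_+^{3n}$, every EM sequence for $L_3$ converges.

*Proof:* Log-concavity and (H) pass to $L_k$, so 1) implies 2) by Theorem 3. Clearly 2) implies 3). If 1) fails, then by continuity it fails on the open orthant. Hence $\nabla^2\phi$ has a negative eigenvalue at some positive $x$. The Hessian of $-\log L_3$ at $(x,x,x)$ has at least three negative eigenvalues, and Proposition 4 contradicts 3). $\square$

*Remark:* A single bin that fails at random has a likelihood of the form (14). By Theorem 2, a failure that strikes the whole scan at once is harmless for convergence. By Theorem 4, three bins that fail independently can already make the algorithm diverge on a suitable convex set.

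## VII. CONCLUSION

We have extended the Poisson convergence theorem of [3] to general detectors with bounded response, under the positivity condition (H). For a given likelihood, pseudoconcavity at positive points is the exact condition for reaching a maximizer on all compact convex subsets. When independent copies are allowed, log-concavity is the exact condition even for convergence on all compact convex sets, and it brings an explicit rate. We have not obtained a rate for likelihoods that are only quasiconcave. Nonconvex parameter sets, such as the biexponential model in [3], are not covered.

## APPENDIX

We prove Lemma 3. The chains below and the use of Ramsey's theorem follow Zolotov's treatment of metric spaces [19], and Step 2 is a variant of his Lemma 11. Our $D$ has neither symmetry nor a triangle inequality. We use instead that, whenever $b$ lies between $a$ and $c$, both kinds of $\delta$ satisfy

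$$\delta(a,c)\ge\delta(a,b)+\sqrt{\delta(a,b)\,\delta(b,c)}.\tag{19}$$

This is clear for the squared difference. For $d$, put $t=\log(c/b)$. Then

$$d(a,c)-d(a,b)=d(b,c)+|a-b|\,|t|,\qquad d(b,c)=b(e^t-1-t).$$

If $t\le3/2$, then $d(b,c)\le bt^2$, so by (1) the square root in (19) is at most $|a-b||t|$. If $t>3/2$, then $a\le b$ and $d(a,b)\le b\le d(b,c)$, so the square root is at most $d(b,c)$. This proves (19).

For indices $a\le b$ define

$$E(a,b)=\sum_{a\le\alpha<b}\zeta_\alpha,\qquad R(a,b)=\max_{a\le\beta\le b}D(\beta,a),\qquad\mu(a,b)=R(a,b)+2E(a,b).$$

By (10),

$$\mu(a,b)\ge\mu(a',b)+E(a,a')\qquad(a\le a'\le b).\tag{20}$$

Thus $\mu$ is monotone under inclusion of intervals. Fix $\theta=1/(25n)$. Call $b_0>b_1>\dots>b_m$ a *chain* if

$$\mu(b_k,b_i)-\mu(b_j,b_i)<\theta\,\mu(b_k,b_j)\qquad\text{for all }i<j<k.\tag{21}$$

*Step 1: Every chain has $m\le m_0$, where $m_0\geq 1$ depends only on $n$.*

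For $i<j$ choose $q_{ij}\in[b_j,b_i]$ with $D(q_{ij},b_j)=R(b_j,b_i)$. Color each triple $1\le i<j<k$ by the sign pattern of $\xi^{q_{ij}}-\xi^{q_{jk}}$, together with a coordinate giving the largest term of $D(q_{ij},q_{jk})^2$. The number of colors depends only on $n$. If $m$ is large, Ramsey's theorem gives $1\le i<j<k<l$ such that $(i,j,k)$ and $(j,k,l)$ have the same color.

Put $\beta=q_{ij}$, $\gamma=q_{jk}$, $\alpha=q_{kl}$, and $s=\mu(b_l,b_j)$. Then

$$b_l\le\alpha\le b_k\le\gamma\le b_j\le\beta\le b_i .$$

Apply (20) and (21) to the triples $(0,j,l)$ and $(0,i,j)$. This gives $s>0$ and

$$E(b_l,b_j)\le\theta s,\qquad E(b_j,b_i)\le\theta\mu(b_j,b_i).$$

The triples $(i,j,l)$ and $(j,k,l)$, with monotonicity, show that $\mu(b_j,b_i)$ and $\mu(b_k,b_j)$ are at least $(1-\theta)s$. Hence $R(b_j,b_i)$ and $R(b_k,b_j)$ are at least $(1-3\theta)s$. By (10),

$$F:=D(\beta,\gamma)\ge R(b_j,b_i)-\theta s\ge s/2,\qquad D(\gamma,\alpha)\ge R(b_k,b_j)-\theta s\ge s/2 .$$

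Using the triple $(i,j,l)$ again,

$$D(\beta,\alpha)\le R(\alpha,b_i)\le\mu(b_l,b_i)-2E(b_j,b_i)\le R(b_j,b_i)+\theta s\le F+2\theta s .$$

Since $s\le2F$ and $\theta\le1/8$, we obtain

$$D(\beta,\alpha)^2\le F^2+5\theta sF.\tag{22}$$

The common color means that $\xi^\gamma$ lies between $\xi^\alpha$ and $\xi^\beta$ in every coordinate. It also means that a single coordinate carries at least the fraction $1/n$ of both $F^2$ and $D(\gamma,\alpha)^2$. By (10) and $D^*\ge F$, the weights satisfy $w_c^\alpha\ge e^{-\tau}w_c^\gamma$, where $\tau=\theta s/F\le2\theta$. Therefore (19) gives

$$D(\beta,\alpha)^2\ge e^{-\tau}F^2+\frac{e^{-\tau/2}}{n}F\,D(\gamma,\alpha)\ge F^2-\theta sF+\frac{sF}{4n}.$$

With (22) this yields $1\le24n\theta$, a contradiction.

*Step 2: The length estimate.*

Put $S(a,b)=\sum_{a\le\alpha<b}\mu(\alpha,\alpha+1)$. We prove the following statement by downward induction on $j\le m_0$. If $a\le b_j$ and $(b_0,\dots,b_j,t)$ is a chain for every $t\in[a,b_j)$, then

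$$S(a,b_j)\le K_j\,\mu(a,b_j),$$

where $K_j$ depends only on $j$ and $n$.

For $j=m_0$, Step 1 forces $a=b_j$, and $K_j=0$ works. Let $j<m_0$ and $a<b_j$. For $a\le t\le t'\le b_j$ put

$$V(t,t')=\sum_{i=0}^j\big[\mu(t,b_i)-\mu(t',b_i)\big].$$

This is nonnegative and additive over adjacent intervals. By (21),

$$V(a,b_j)\le(1+j\theta)\,\mu(a,b_j).$$

Set $t_0=b_j$. While $t_\nu>a$, let $t_{\nu+1}$ be the largest $t\in[a,t_\nu)$ with $V(t,t_\nu)\ge\theta\mu(t,t_\nu)$, or let $t_{\nu+1}=a$ if there is none. Note that $t_1=b_j-1$, because $V(t,b_j)\ge\mu(t,b_j)$.

If $t_{\nu+1}<t<t_\nu$, then $t_\nu<b_j$ and $V(t,t_\nu)<\theta\mu(t,t_\nu)$. Hence $(b_0,\dots,b_j,t_\nu,t)$ is a chain. So the induction hypothesis applies to $[t_{\nu+1}+1,t_\nu]$ whenever this interval contains a step. Adding the one remaining step gives

$$S(t_{\nu+1},t_\nu)\le(K_{j+1}+1)\,\mu(t_{\nu+1},t_\nu).$$

Every piece except possibly the last has $\mu\le V/\theta$, and the last has $\mu\le\mu(a,b_j)$. Summing over the pieces proves the statement with

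$$K_j=(K_{j+1}+1)(j+1+1/\theta).$$

Finally, take $j=0$, with $a$ the first and $b_0$ the last index. Every pair $b_0>t$ is a chain, and $D(\alpha+1,\alpha)\le\mu(\alpha,\alpha+1)$. Lemma 3 follows with $B_n=2K_0$. $\square$
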